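\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}
\newcommand{\x}{\boldsymbol{x}}
\newcommand{\y}{\boldsymbol{y}}
\newcommand{\f}{\boldsymbol{f}}
\newcommand{\g}{\boldsymbol{g}}
\newcommand{\m}{\boldsymbol{m}}
\newcommand{\bc}{\boldsymbol{c}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\bnu}{\boldsymbol{\nu}}
\newcommand{\vphi}{\boldsymbol{\varphi}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\eps}{\epsilon}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\title{\bf Exact moment closure from deterministic initial conditions:\\
constructions and lower bounds}
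\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Derivative matching closes the moment equations of a stochastic differential
equation (SDE) so that two time derivatives are correct at deterministic initial
conditions. We ask how far this can be improved for time-invariant systems when
the closure may depend on the system, but not on time or on the initial state. We
construct closures that make no error at all. For a scalar SDE with additive noise
and a polynomial drift whose slope is bounded above, order two suffices for all
times and all deterministic initial conditions. For a trigonometric SDE with
nondegenerate noise on a torus of any dimension, some finite order suffices, again
for all times. The required order is unbounded over systems with two phases. For
the damped noisy pendulum, a finite order suffices on each bounded time interval
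and bounded set of initial conditions. We also prove that no formula attains
exactness for the pendulum. For all positive parameter values, rational closures
of order two can match any prescribed number of derivatives, but every
differentially algebraic closure, of any order, matches only finitely many at
almost every initial condition.
\end{abstract}

\section{Introduction}

The low-order moments of a nonlinear stochastic system usually obey differential
equations that involve moments of higher order. A moment closure replaces these by
functions of the retained moments, and so produces a finite system of ordinary
differential equations \cite{kuehn}. The derivative matching technique chooses the
functions by comparing time derivatives of the true and closed systems
\cite{hespanha,singh}. Ghusinga, Soltani, Lamperski, Dhople and Singh
\cite{source} developed it for polynomial and trigonometric stochastic
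differential equations (SDEs). They require agreement only for deterministic
initial conditions, and prove that a product of powers of the retained moments
then matches two derivatives. The error at positive times is left open there.

Other work describes what closures can achieve under different requirements. The
moment equations close exactly and linearly when the coefficients have a block
triangular affine structure \cite{feng}, and a drift can be designed to keep the
density in a prescribed exponential family \cite{brigo}. For chemical master
equations, affine closures minimize the worst-case closure error over all
distributions \cite{robust}. For SDEs on a torus, Bal, Ma, Zhang and Zhang
\cite{bal} recently proved that several closures converge at algebraic rates as
the order grows. Their result concerns finite time intervals, smooth positive
initial densities, and diffusion matrices of small oscillation.

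Here we keep the restriction to deterministic initial conditions from
\cite{source}, and allow the closure to be adapted to the system. The error can
then be removed entirely at a finite order. We prove this for all times for scalar
polynomial systems with additive noise and drift slope bounded above
(Theorem~\ref{th:scalar}), and for all trigonometric systems on a torus with
nondegenerate noise (Theorem~\ref{th:torus}). We prove it on bounded sets of times
and initial states for the pendulum studied in \cite{source}
(Theorem~\ref{th:pend}). None of these results needs triangular structure, small
noise, or a separation of time scales.

Two lower bounds accompany the constructions. Already for two phases, the required
order has no bound independent of the system (Theorem~\ref{th:order}). For the
pendulum, a differentially algebraic closure of any order matches only finitely
many derivatives at almost every initial state (Theorem~\ref{th:formula}). This
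class contains all closures given by elementary formulas. The statement is sharp,
since every finite number of derivatives is attained by a rational closure of
order two. The classical tools used in the proofs are credited where they appear.

Section II defines exact and explicit closures. Section III contains the
constructions that hold for all times. Section IV treats the two-phase example and
the pendulum, and Section V lists what remains open.

{\it Notation:} Bold symbols stand for vectors and matrices, and $\av{\cdot}$ for
expectation. We write $j=\sqrt{-1}$, $\T=\R/2\pi\mathbb Z$, and $\delta_{\y}$ for
the unit mass at $\y$. The constant $C$ may change from line to line.

\section{Moment Dynamics and Exact Closure}

We study time-invariant It\^o equations and their generators,
\begin{equation}\label{eq:sde}
d\x=\f(\x)\,dt+\g(\x)\,d\boldsymbol w_t,\qquad
L=\sum_i f_i\partial_i+\frac12\sum_{i,l}(\g\g^\top)_{il}\,\partial_i\partial_l .
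\end{equation}
Each of the $n$ coordinates is a real variable or an angle. A \emph{monomial} is a
product of factors $x_i^{m_i}$, $m_i\ge0$, for the real variables and
$e^{jm_ix_i}$, $m_i\in\mathbb Z$, for the angles. Its order is
$|\m|=\sum_i|m_i|$. The entries of $\f$ and $\g$ are finite linear combinations of
monomials.

For such a combination $h$, let $\av h(t,\x_0)$ be the expectation of $h(\x(t))$
given $\x(0)=\x_0$. In every system below, the state and its derivatives with
respect to $\x_0$ have finite moments of all orders, locally uniformly in
$(t,\x_0)$. Thus $\av h$ is smooth for $t\ge0$, and
\begin{equation}\label{eq:kolm}
\partial_t\av h=\av{Lh}=L\av h ,
\end{equation}
where the last $L$ acts on $\x_0$.

Let $\bmu(t,\x_0)\in\R^k$ list the moments of orders $1,\dots,M$, with each
conjugate pair represented by its real and imaginary parts. By \eqref{eq:kolm},
\[
\frac{d\bmu}{dt}=\boldsymbol a+\boldsymbol A\bmu+\boldsymbol B\overline{\bmu},
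\]
where $\overline{\bmu}$ lists finitely many higher moments. A \emph{closure of
order $M$} is a function $\vphi$ on a subset of $\R^k$. It gives the closed system
\begin{equation}\label{eq:closed}
\frac{d\bnu}{dt}=\boldsymbol a+\boldsymbol A\bnu+\boldsymbol B\vphi(\bnu).
\end{equation}
The closure \emph{matches $N$ derivatives at $\x_0$} if the solution with
$\bnu(0)=\bmu(0,\x_0)$ has the same first $N$ derivatives at $t=0$ as
$\bmu(\cdot,\x_0)$. Given a time interval $I$ starting at $0$ and a set $K$ of
states, the closure is \emph{exact on $I\times K$} if, for every $\x_0\in K$, the
function $\bmu(\cdot,\x_0)$ is the unique solution of \eqref{eq:closed} on $I$
with that initial value.

We call $\vphi$ \emph{explicit}, or differentially algebraic, if it is real
analytic on a connected open set and the following holds: the coordinates, the
components of $\vphi$, and all their partial derivatives generate a field of
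finite transcendence degree over $\R$. A closure with a disconnected domain is
considered on each component separately. The separable closures
$\prod_p\nu_p^{\alpha_p}$ of \cite{source} are explicit for arbitrary real
exponents. So is every analytic closure built by finitely many compositions of
algebraic, exponential, logarithmic and trigonometric functions.

\begin{remark}\label{rem:count}
The laws reached from deterministic initial conditions depend on only $n+1$
parameters, namely $(t,\x_0)$. This makes exact closure plausible, but does not
imply it. Different members of the family can share their retained moments, as
Theorem~\ref{th:order} shows. Moreover, for an ergodic system the whole family
collapses to one law as $t\to\infty$, so compactness in $(t,\x_0)$ is unavailable
for statements about all times.
\end{remark}

\section{Exact Moment Closure for SDEs with Nondegenerate Noise}

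We begin with one real variable. The first theorem includes the system
$dx=-x^3dt+dw_t$, which serves in \cite{source} to illustrate unclosed moment
dynamics.

\begin{theorem}\label{th:scalar}
Let $dx=f(x)\,dt+\sigma\,dw_t$, where $\sigma>0$ and $f$ is a polynomial with
$\sup f'<\infty$. There is a closure of order two that is exact on
$[0,\infty)\times\R$. It is infinitely differentiable on a relatively open subset
of $\{\nu_2\ge\nu_1^2\}$. If $f$ is not affine, no closure of order one is exact
on $[0,\infty)\times\R$.
\end{theorem}

\begin{proof}
Let $X_t$ be the solution starting at $x$, and put $\mu_m(t,x)=\av{X_t^m}$ and
$J_t=\partial_xX_t=\exp\int_0^tf'(X_s)\,ds$. Define
\[
u=\partial_x\mu_1=\av{J_t}>0,\qquad
R=\frac{\partial_x\mu_2}{\partial_x\mu_1}=\frac{2\av{J_tX_t}}{\av{J_t}} .
\]
We first show that $\partial_xR>0$, using the path exchange of Karlin and McGregor
\cite{km}. Let $(\tilde X,\tilde J)$ be an independent copy starting at $y>x$.
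Then
\[
u(t,x)u(t,y)\,[R(t,y)-R(t,x)]=2\av{J_t\tilde J_t(\tilde X_t-X_t)} .
\]
If the paths meet by time $t$, exchange them after their first meeting. By the
strong Markov property this preserves their joint law. It also preserves
$J_t\tilde J_t$ and reverses the sign of $\tilde X_t-X_t$, so this event
contributes zero. On its complement $\tilde X_t>X_t$. Hence $W=\partial_xR\ge0$.

By \eqref{eq:kolm}, both $u$ and $uR$ solve
$\partial_t\eta=\frac{\sigma^2}2\partial_x^2\eta+\partial_x(f\eta)$. It follows
that
\[
\partial_tW=\tfrac{\sigma^2}2\partial_x^2W
+\partial_x\big[(f+\sigma^2\partial_x\log u)W\big],\qquad W(0,x)=2 .
\]
The strong maximum principle for nonnegative solutions gives $W>0$ everywhere.

Now consider the map $\bmu=(\mu_1,\mu_2)$ on $[0,\infty)\times\R$. Its Jacobian
does not vanish, because \eqref{eq:kolm} gives
\[
\partial_x\mu_1\,\partial_t\mu_2-\partial_x\mu_2\,\partial_t\mu_1
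=\tfrac{\sigma^2}2u^2W>0 .
\]
To prove injectivity, suppose that $\bmu(s+r,x)=\bmu(s,y)$ with $r,s\ge0$. The
function $h(\xi)=\mu_2(s,\xi)-R(s,y)\mu_1(s,\xi)$ has derivative
$u(s,\xi)[R(s,\xi)-R(s,y)]$, so it has a strict global minimum at $y$. The Markov
property gives $\av{h(X_r)}=h(y)$, and therefore $X_r=y$ almost surely. Since
$X_r$ has a density when $r>0$, we obtain $r=0$ and $x=y$.

The map $\bmu$ sends $\{t=0\}$ onto the parabola $\nu_2=\nu_1^2$, and $\{t>0\}$
above it. It is thus a diffeomorphism onto a relatively open subset of
$\{\nu_2\ge\nu_1^2\}$. Set $\vphi=\overline{\bmu}\circ\bmu^{-1}$. In the
coordinates $(t,x)$, the vector field of \eqref{eq:closed} is $\partial_t$, which
proves exactness.

Finally, an exact closure of order one must give $\dot\nu=f(\nu)$, as one sees by
evaluating at $t=0$ for every $x$. Then $\ddot\nu(0)=ff'$, whereas
$\ddot\mu_1(0)=ff'+\sigma^2f''/2$. This forces $f''=0$.
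\end{proof}

The exchange of paths is special to one dimension. In higher dimensions we show
instead that the normalized differences of transition laws form a precompact set.
Passing from such compactness to a Lipschitz graph over finitely many Fourier
modes is an idea from the theory of attractors \cite{romanov}. Here the
compactness comes from a positivity argument of Korovkin type \cite{korovkin} and
from Keldysh's theorem \cite[Ch.~V]{gk}. We use the latter in the following form.
If $A$ is self-adjoint, $A^{-1}$ belongs to a Schatten class, and $BA^{-1}$ is
compact, then the generalized eigenvectors of $A+B$ span a dense subspace.

\begin{theorem}\label{th:torus}
Let \eqref{eq:sde} be an SDE on $\T^n$ with trigonometric polynomial coefficients
and $\g\g^\top$ positive definite everywhere. For every sufficiently large $M$,
there is a globally Lipschitz closure of order $M$ that is exact on
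$[0,\infty)\times\T^n$.
\end{theorem}

\begin{proof}
Fix an even integer $d>n/2+2$, and let $\|\cdot\|$ be the norm of the Sobolev
space $H^{-d}(\T^n)$. By ellipticity, the Fokker--Planck semigroup $S_t$ on this
space is strongly continuous, and it is analytic and compact for $t>0$. The
transition laws are $p(t,\x)=S_t\delta_{\x}$.

\emph{Step 1: differences at time zero.}
Let $\mathcal K$ be the closure of the set of unit vectors
\[
\frac{\rho-\delta_{\y}}{\|\rho-\delta_{\y}\|},\qquad
\y\in\T^n,\quad \rho\ne\delta_{\y}\text{ a probability measure}.
\]
For $h\in C^2(\T^n)$, Taylor's formula gives
\[
\Big|h(\x)-h(\y)-\sum_i\partial_ih(\y)\sin(x_i-y_i)\Big|
\le C\|h\|_{C^2}\sum_i\big(1-\cos(x_i-y_i)\big).
\]
The functions $\sin(x_i-y_i)$ and $1-\cos(x_i-y_i)$ vanish at $\y$. Their
integrals against $\rho$ are therefore bounded in absolute value by
$C\|\rho-\delta_{\y}\|$. Integrating the inequality yields
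\[
\Big|\int h\,d(\rho-\delta_{\y})\Big|\le C\|h\|_{C^2}\|\rho-\delta_{\y}\| .
\]
Thus the Fourier coefficients of every $\eta\in\mathcal K$ are bounded by
$C(1+|\m|)^2$. Since $d>n/2+2$, the set $\mathcal K$ is compact.

\emph{Step 2: differences at all times.}
The generator $L$ is the sum of the self-adjoint elliptic operator
$\frac12\nabla\cdot(\g\g^\top\nabla)-1$ and an operator of order at most one. By
Keldysh's theorem, its generalized eigenfunctions span a dense subspace of $L^2$.
They also do so in $H^d$, since for large $\lambda$ the isomorphism
$(\lambda-L)^{-d/2}:L^2\to H^d$ preserves their span.

Let $\Pi_\Lambda$ be the finite-rank spectral projection of $L^*$ for the
eigenvalues with real part greater than $-\Lambda$. By the density just proved,
each nonzero $\eta\in H^{-d}$ has $\Pi_\Lambda\eta\ne0$ for all large $\Lambda$.
By compactness there is one projection $\Pi=\Pi_\Lambda$ with
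$\inf_{\eta\in\mathcal K}\|\Pi\eta\|>0$. We may assume that no eigenvalue has real
part $-\Lambda$. The spectral decomposition of the compact semigroup then gives
$c>0$ such that, uniformly in $\eta\in\mathcal K$,
\begin{equation}\label{eq:dich}
\|\Pi S_t\eta\|\ge ce^{-\Lambda t}\quad(t\ge0),\qquad
\|(1-\Pi)S_t\eta\|=o(e^{-\Lambda t})\quad(t\to\infty).
\end{equation}
In particular $S_t\eta\ne0$, and we can form
\[
\mathcal D=\{S_t\eta/\|S_t\eta\|:\ t\ge0,\ \eta\in\mathcal K\}.
\]
The part with $t\le T$ is compact for each $T$. By \eqref{eq:dich}, the part with
$t\ge T$ lies arbitrarily close to a bounded subset of the finite-dimensional
range of $\Pi$ when $T$ is large. Hence $\mathcal D$ is totally bounded.

\emph{Step 3: construction of the closure.}
The Fourier projections $P_M$ onto $|\m|\le M$ converge to the identity uniformly
on totally bounded sets. For all large $M$ we therefore have
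$\|P_M\eta\|\ge1/2$ on $\mathcal D$. If $t\ge s$, then
\[
p(t,\x)-p(s,\y)=S_s\big(p(t-s,\x)-\delta_{\y}\big)
\]
is a scalar multiple of an element of $\mathcal D$. Consequently
\begin{equation}\label{eq:lip}
\|p(t,\x)-p(s,\y)\|\le2\|P_M(p(t,\x)-p(s,\y))\|
\le C|\bmu(t,\x)-\bmu(s,\y)| .
\end{equation}
Each entry of $\overline{\bmu}$ is a bounded linear functional of the law. By
\eqref{eq:lip}, it is a well-defined Lipschitz function of $\bmu$ on the set of
attained moment vectors. Extend these functions to Lipschitz functions on $\R^k$,
and call the result $\vphi$. The true moments solve \eqref{eq:closed}, and its
solutions are unique.
\end{proof}

\begin{remark}
Inequality \eqref{eq:lip} says that finitely many moments determine the entire
transition law, with a Lipschitz constant independent of time. The proof uses the
deterministic initial condition only in Step 1, where one of the two measures must
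be a point mass.
\end{remark}

\section{Examples and Lower Bounds}

We now examine two examples. The first shows that the order in
Theorem~\ref{th:torus} must depend on the system. The second is the pendulum,
whose noise is degenerate. It admits exact closures on bounded sets of times and
initial states, but explicit closures fail at almost every initial state.

\subsection{Two coupled phases}

In Theorem~\ref{th:scalar}, order two suffices whatever the degree of the drift.
No such bound holds for two phases, although the family of transition laws has
only three parameters.

\begin{theorem}\label{th:order}
For every $M\ge1$ there is an SDE on $\T^2$, with constant invertible $\g$ and a
trigonometric polynomial drift of degree depending on $M$, for which no closure of
order at most $M$ is exact on $[0,\infty)\times\T^2$. No regularity of the closure
is assumed.
\end{theorem}

\begin{proof}
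Put $b=2M+1$ and $l(\m)=m_1+bm_2$. The map $l$ is injective on $\{|\m|\le M\}$.
Let $\bc=(c_{\m})_{0<|\m|\le M}$ range over the real vector space defined by
$c_{-\m}=\overline{c_{\m}}$, and set
$V_{\bc}(x)=\sum_{\m}c_{\m}e^{-jl(\m)x}$. In the coordinates $x_1$ and
$\xi=x_2-bx_1$, consider
\[
dx_1=\tfrac14(1+\cos\xi)V_{\bc}'(x_1)\,dt+dw_1,\qquad d\xi=\eps\,dw_2 .
\]
For $\eps>0$ this system has the required form. Let $D_{t,\eps}(\bc)$ be the
vector of complex moments with $0<|\m|\le M$ at time $t$ from the initial state
$(0,0)$, minus the same vector from $(0,\pi)$. It is continuous in $(\eps,\bc)$.

When $\eps=0$, the variable $\xi$ is constant. For $\xi=0$ the law of $x_1$
converges to the density proportional to $e^{V_{\bc}}$, and for $\xi=\pi$ it
converges to the uniform density. The convergence is uniform for bounded $\bc$,
since the transition densities of $x_1$ at time one have a common positive lower
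bound. The monomial with index $\m$ equals $e^{jl(\m)x_1+jm_2\xi}$. Hence
\[
\lim_{t\to\infty}D_{t,0}(\bc)_{\m}
=\frac{\int_\T e^{jl(\m)x}e^{V_{\bc}(x)}dx}{\int_\T e^{V_{\bc}(x)}dx}
=c_{\m}+O(|\bc|^2).
\]
Choose $r>0$ small, then $t_*$ large, and then $\eps>0$ small, so that
$|\bc-D_{t_*,\eps}(\bc)|\le r$ whenever $|\bc|\le r$. Brouwer's fixed point
theorem gives $\bc$ with $D_{t_*,\eps}(\bc)=0$.

For this system the two moment trajectories meet at time $t_*$. Suppose that a
closure of order at most $M$ is exact. Following the first trajectory up to $t_*$
and the second afterwards gives a solution of \eqref{eq:closed}. By uniqueness,
the two trajectories agree for $t\ge t_*$. They are analytic for $t>0$ by
ellipticity, so they agree for all $t\ge0$. This is impossible, because their
initial values of $\av{e^{jx_2}}$ are $1$ and $-1$.
\end{proof}

\subsection{Noisy pendulum}

The pendulum of \cite{source} is the system
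\begin{equation}\label{eq:pend}
dx_1=x_2\,dt,\qquad dx_2=-(\gamma x_2+\alpha\sin x_1)\,dt+\sigma\,dw_t
\end{equation}
on $\T\times\R$. Throughout, $\gamma,\alpha,\sigma$ are arbitrary positive
numbers. Since $L$ is not elliptic, the proof of Theorem~\ref{th:torus} does not
apply. We use analyticity in time as a substitute. Analytic smoothing is known for
related kinetic equations \cite{mx}, and we prove the form needed here.

\begin{lemma}\label{lem:an}
For \eqref{eq:pend}, every moment and its first derivatives with respect to $\x_0$
are real analytic in $t\in(0,\infty)$.
\end{lemma}

\begin{proof}
After rescaling time and velocity we may assume $\sigma^2=2\gamma$. Fix a monomial
$h$, a time $t_0>0$, and a real $\chi\in C_c^\infty(0,t_0)$ with integral one. For
small real $\delta$, put
\[
c(s)=1+\delta\chi(s),\qquad t(s)=\int_0^sc,\qquad
\theta(s)=x_1(t(s)),\qquad p(s)=c(s)x_2(t(s)).
\]
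The process $(\theta,p)$ equals $\x_0$ at $s=0$ and $\x(t_0+\delta)$ at $s=t_0$.
Its generator is
\[
L_s=p\partial_\theta+(c'/c-\gamma c)p\partial_p
-\alpha c^2\sin\theta\,\partial_p+\gamma c^3\partial_p^2 .
\]
The transport term does not depend on $\delta$, and this will allow $\delta$ to be
complex.

Use the basis $e_{l,m}=e^{jl\theta}\mathrm{He}_m(p)/\sqrt{m!}$, where
$\mathrm{He}_m$ are the probabilists' Hermite polynomials. It satisfies
$|e_{l,m}|\le e^{p^2/4}$ \cite{indritz}. The operator $D=\partial_p$ maps
$e_{l,m}$ to $\sqrt m\,e_{l,m-1}$, and multiplication by $p$ is $D+D^*$. Thus
\[
L_s=(D+D^*)\partial_\theta-\gamma D^*D-\alpha c^2\sin\theta\,D+r_1D^*D+r_2D^2,
\]
where $r_1,r_2$ are holomorphic near $\delta=0$ and are $O(|\delta|)$ uniformly in
$s$.

For $v=\sum v_{l,m}e_{l,m}$, let $\|v\|_r^2=\sum(1+l^2+m)^r|v_{l,m}|^2$. The
transport term is skew-Hermitian for $r=0$. For $r=6$, its Hermitian part in the
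normalized basis has entries bounded by $C|l|\sqrt{m+1}/(1+l^2+m)\le C$. Every
term of $L_s$ shifts the indices by at most two. So for finite sums $v$ and
sufficiently small complex $\delta$,
\begin{equation}\label{eq:energy}
\operatorname{Re}(v,L_sv)_6
\le\sum(1+l^2+m)^6|v_{l,m}|^2\big(-\gamma m+C|\delta|(m+1)+C\sqrt{m+1}\big)
\le C\|v\|_6^2 .
\end{equation}

Let $P_J$ project onto the indices with $l^2+m\le J$. For large $J$, solve the
finite linear system
\[
\partial_sh_J=-P_JL_sh_J,\qquad h_J(t_0)=h .
\]
Its solution is holomorphic in $\delta$. By \eqref{eq:energy},
$\|h_J(s)\|_6\le C$ uniformly in $J$, $s$ and $\delta$. Since
$\sum(1+l^2+m)^{-2}<\infty$, we have $|v|\le C\|v\|_2e^{p^2/4}$ for every $v$.
Hence $h_J(0,\cdot)$ and its first derivatives are uniformly bounded on compact
sets. The entries of $L_s$ are $O(1+l^2+m)$, so also
\[
\|(1-P_J)L_sh_J\|_2\le J^{-1}\|L_sh_J\|_4\le C/J .
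\]
For real $\delta$, It\^o's formula now gives
\[
\big|\av h(t_0+\delta,\x_0)-h_J(0,\x_0)\big|
\le\frac CJ\int_0^{t_0}\av{e^{p(s)^2/4}}ds .
\]
The integral is finite for small $\delta$, because $x_2(t)$ is the sum of a
bounded term and a centered Gaussian variable of variance less than one. By
Vitali's theorem, $\av h(t_0+\delta,\x_0)$ extends holomorphically to a disc
around $\delta=0$. Its difference quotients in $\x_0$ are uniformly bounded on
that disc and converge for real $\delta$. A second application of Vitali's theorem
covers the first derivatives.
\end{proof}

\begin{theorem}\label{th:pend}
Let $T,R>0$ and $K=\T\times[-R,R]$. The pendulum \eqref{eq:pend} has a globally
Lipschitz closure of finite order that is exact on $[0,T]\times K$. Given $R$,
order two suffices when $T$ is small enough.
\end{theorem}

\begin{proof}
We show that the family of all moments separates points and tangent vectors of
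$[0,\infty)\times\T\times\R$.

Suppose that all moments agree at $(s+r,\x)$ and $(s,\y)$, with $r,s\ge0$. By
\eqref{eq:kolm}, so do all their time derivatives. Lemma~\ref{lem:an} and
continuity then show that all moments agree at $(r,\x)$ and $(0,\y)$. In
particular $x_2(r)$ has variance zero. For $r>0$ this variable is a nondegenerate
Gaussian variable plus a bounded term, so it is not constant. Hence $r=0$, and the
first moments give $\x=\y$.

Suppose next that $b_0\partial_t+b_1\partial_1+b_2\partial_2$ annihilates all
moments at $(s,\y)$. The same argument shows that it does so at $(0,\y)$. Thus
$b_0Lh+b_1\partial_1h+b_2\partial_2h$ vanishes at $\y$ for every monomial $h$.
Taking $h=(x_2-y_2)^2$ gives $b_0=0$. Taking $h=e^{jx_1}$ and $h=x_2$ gives
$b_1=b_2=0$.

By compactness, $\bmu$ is an immersion on $[0,T]\times K$ for some finite $M$. It
therefore separates all sufficiently close pairs of distinct points. The remaining
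pairs form a compact set, and they are separated after a further finite increase
of $M$. An injective immersion of this compact set has a Lipschitz inverse. So
$\overline{\bmu}\circ\bmu^{-1}$ is Lipschitz, and any Lipschitz extension to
$\R^k$ is an exact closure.

At $t=0$ we used only moments of order at most two. These consequently define an
injective immersion on $[0,T]\times K$ for small $T$.
\end{proof}

We turn to the lower bound. It concerns the quantity approximated in
\cite{source},
\[
u(t,\x_0)=\av{\sin x_1}(t,\x_0).
\]
We expand $u$ formally for a rapidly rotating pendulum, in the manner of geometric
optics \cite{lax}. The nonlinearity produces every harmonic of the rotation, and
the noise multiplies the $m$th harmonic by a factor of the form $q^{m^2}$. This
will conflict with Maillet's theorem \cite{maillet}: if a formal series
$\sum_mc_mY^m$ satisfies a nonzero polynomial equation over $\C$ in $Y$, itself
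and its derivatives, then $|c_m|\le C(m!)^C$ for some $C$.

\begin{lemma}\label{lem:trans}
For every nonzero $Q\in\C[X_0,\dots,X_r]$ there is $i\ge0$ such that
\begin{equation}\label{eq:PQ}
\partial_t^i\,Q(u,\partial_tu,\dots,\partial_t^ru)\big|_{t=0}
\end{equation}
is a nonzero linear combination of monomials in $\x_0$.
\end{lemma}

\begin{proof}
By \eqref{eq:kolm}, each expression \eqref{eq:PQ} is a linear combination of
monomials. We must show that they do not all vanish. Write $\x_0=(x_1,x_2)$ and
set
\[
y=jx_2,\qquad z=-\frac\alpha2e^{jx_1},\qquad
F=z-\frac{\alpha^2}{4z}=-j\alpha\sin x_1,\qquad \beta=-\frac{\sigma^2}2 .
\]
Then
\[
L=yz\partial_z-\gamma y\partial_y+F\partial_y+\beta\partial_y^2 .
\]
The Taylor series of $-j\alpha u$ is $U=\sum_it^iL^iF/i!$. After rescaling the
variables of $Q$, it suffices to derive a contradiction from the formal identity
\begin{equation}\label{eq:ade}
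Q(U,\partial_tU,\dots,\partial_t^rU)=0 .
\end{equation}
All series in this proof are formal.

\emph{Step 1: two rings of series.}
Put $\eps=1/y$ and $s=yt$. Since $L^iF$ has degree at most $i$ in $y$, the series
$U$ belongs to $\mathcal A=\C[z^{\pm1}][[s,\eps]]$. On this ring $\eps\partial_t$
acts as $\partial_s$, and $\partial_y$ acts as
$\eps(s\partial_s-\eps\partial_\eps)$. The operator $\eps L$ preserves the power
of $s$. Hence $U$ is the only solution in $\mathcal A$ of
\begin{equation}\label{eq:back}
\eps\partial_tU=\big(z\partial_z-\gamma\partial_y+\eps F\partial_y
+\beta\eps\partial_y^2\big)U,\qquad U|_{t=0}=F .
\end{equation}

Let $\tau=(1-e^{-\gamma t})/\gamma$ and
$\mathcal B=\C[z^{\pm1},E^{\pm1}][[t,\eps]]$. The \emph{degree} of a term in
$\mathcal B$ means its total degree in $(t,\eps)$. The substitutions
\[
t=\eps s,\qquad E=e^{y\tau}=e^s(1+O(\eps))
\]
define a ring homomorphism $\mathcal B\to\mathcal A$. A nonzero element of lowest
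degree $d$ is sent to $\eps^dP(z,e^s,s)+O(\eps^{d+1})$, with $P$ a nonzero Laurent
polynomial. Since $s$ and $e^s$ are algebraically independent, the homomorphism is
injective. The operators $\eps\partial_t$ and $\partial_y$ are represented on
$\mathcal B$ by
\begin{equation}\label{eq:ops}
\eps\partial_t+e^{-\gamma t}E\partial_E
\qquad\text{and}\qquad
\tau E\partial_E-\eps^2\partial_\eps ,
\end{equation}
where $t,\eps,E$ are now independent variables.

\emph{Step 2: expansion in harmonics.}
We solve \eqref{eq:back} in $\mathcal B$, in the form
$\sum_{m\in\mathbb Z}E^mU_m$ with $U_m\in\C[z^{\pm1}][[t,\eps]]$. Put
$D_m=m\tau-\eps^2\partial_\eps$. Because $e^{-\gamma t}+\gamma\tau=1$, the
equations are
\begin{equation}\label{eq:modes}
(\eps\partial_t+m-z\partial_z)U_m
=\gamma\eps^2\partial_\eps U_m+\eps FD_mU_m+\beta\eps D_m^2U_m,
\qquad \sum_mU_m|_{t=0}=F .
\end{equation}
The left side preserves the degree. The three terms on the right are multiples of
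$\eps$, and they raise the degree by at least $1$, $2$ and $3$, respectively. Only
the second changes the power of $z$, and it does so by $\pm1$.

On the coefficient of $z^l$ in degree $d$, the left side acts as
$\eps\partial_t+m-l$. For $l\ne m$ this is invertible, as $\eps\partial_t$ is
nilpotent. For $l=m$ its range consists of the multiples of $\eps$, and its kernel
is $\C\eps^d$. The resulting free constant is fixed by the coefficient of
$z^m\eps^d$ in the initial condition. Induction on $d$ gives a unique solution,
with finitely many terms of each degree. By Step 1 its image in $\mathcal A$ is
$U$, and we identify the two.

The same induction shows that a term containing $E^mz^l$ can have degree $d$ only
if
\begin{equation}\label{eq:supp}
d\ge2(m-1)+2|l-m| .
\end{equation}
Indeed, the terms of degree zero have $m=l=\pm1$, and the right side of
\eqref{eq:modes} preserves the inequality. In positive degree, the free constant
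for $E^mz^m$ can be nonzero only if a term $E^{m'}z^m$ with $m'\ne m$ occurs in
that degree. In that case $d\ge2(m'-1)+2|m-m'|\ge2(m-1)$.

\emph{Step 3: every positive harmonic occurs.}
By \eqref{eq:supp}, all terms satisfy $d-2l\ge-2$. Those with equality solve
\eqref{eq:modes} with $\gamma=\beta=0$, $\tau=t$ and $F=z$, because every omitted
operator strictly increases $d-2l$. This reduced problem has the generator
$L_0=yz\partial_z+z\partial_y$, and it can be solved directly. With
\[
\kappa=y\sqrt{1-2z\eps^2},\qquad
\rho=\frac{y-\kappa}{y+\kappa}=\frac{z\eps^2}2+O(\eps^4),
\]
we have $L_0\kappa=0$, $L_0\rho=\kappa\rho$ and $z=2\kappa^2\rho/(1-\rho)^2$. Its
unique solution in $\mathcal B$ is therefore
\[
\sum_{m\ge1}2m\kappa^2\rho^me^{m(\kappa-y)t}E^m .
\]
It follows that, in the full problem and for every $m\ge1$, the coefficient of
$z^m\eps^{2m-2}t^0$ in $U_m$ equals $m2^{1-m}$.

\emph{Step 4: the leading term of each harmonic.}
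Fix $m\ge1$ and write $U_m=\eps^pV+O(\eps^{p+1})$ with
$0\ne V\in\C[z^{\pm1}][[t]]$. Step 3 gives $p\le2m-2$. The coefficient of $\eps^p$
in \eqref{eq:modes} shows that $V=z^mv(t)$. Since $F$ has no constant term, the
coefficient of $z^m\eps^{p+1}$ gives
\[
v'=(\gamma p+\beta m^2\tau^2)v .
\]
Thus $v(0)\ne0$, and \eqref{eq:supp} gives $p\ge2m-2$. We conclude that
\begin{equation}\label{eq:lead}
U_m=m2^{1-m}z^me^{(2m-2)\gamma t}q^{m^2}\eps^{2m-2}+O(\eps^{2m-1}),
\qquad q=\exp\Big(\beta\int_0^t\tau^2\Big).
\end{equation}
The series $q$ is not constant, because $\sigma\ne0$.

\emph{Step 5: the contradiction.}
Give $\eps$ weight $1$, $E$ weight $-2$, and $z,t$ weight $0$. The series in
$\mathcal B$ whose terms all have nonnegative weight form a subring. On this
subring, taking the part of weight zero is a ring homomorphism. By
\eqref{eq:lead}, $\eps^2U$ belongs to the subring, and the harmonics with $m\le0$
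contribute only positive weights. Its part of weight zero is
$e^{-2\gamma t}\Theta$, where
\[
\Theta=\sum_{m\ge1}2m\,q^{m^2}Y^m,\qquad Y=\tfrac12e^{2\gamma t}z\eps^2E .
\]
In the first operator of \eqref{eq:ops}, the term $\eps\partial_t$ raises the
weight and the other term preserves it. So the part of weight zero of
$\eps^{2+i}\partial_t^iU$ is $e^{-(2+i)\gamma t}(Y\partial_Y)^i\Theta$.

Assign to the variable $X_i$ of $Q$ the weighted degree $2+i$. Let $Q_0\ne0$ be
the part of $Q$ of largest weighted degree, say $W$. Multiply \eqref{eq:ade} by
$\eps^W$. By injectivity the resulting identity holds in $\mathcal B$, and its
part of weight zero gives
\begin{equation}\label{eq:theta}
Q_0\big(\Theta,Y\partial_Y\Theta,\dots,(Y\partial_Y)^r\Theta\big)=0 .
\end{equation}
Distinct powers of $Y$ contain distinct powers of $E$, so the coefficient of each
power of $Y$ in \eqref{eq:theta} vanishes. Each such coefficient is a polynomial
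in $q$ over $\C$. Since $q$ is a nonconstant series, these polynomials are zero,
and we may replace $q$ by the number $2$. Then $\sum_m2m\,2^{m^2}Y^m$ satisfies a
nonzero algebraic differential equation. This contradicts Maillet's theorem.
\end{proof}

\begin{theorem}\label{th:formula}
The following statements hold for the pendulum \eqref{eq:pend} with any
$\gamma,\alpha,\sigma>0$.
\begin{enumerate}
\item[(i)] For every $N$, there is a rational closure of order two that matches
$N$ derivatives at every deterministic initial condition.
\item[(ii)] For every explicit closure, of any order, there are an integer $N$ and
a nonzero linear combination $P$ of monomials such that the closure can match $N$
derivatives at $\x_0$ only if $P(\x_0)=0$.
\item[(iii)] There is a set $Z\subset\T\times\R$ of measure zero with the
following property. If $\x_0\notin Z$, then no solution of \eqref{eq:closed} with
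an explicit closure reproduces $\av{\sin x_1}(t,\x_0)$ on any nonempty open time
interval. This holds even if the order, the closure and the initial value of
$\bnu$ are chosen with knowledge of $\x_0$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Write $\x_0=(x_{01},x_{02})$, and consider the following functions of the
retained moments:
\[
\zeta=\av{e^{jx_1}}=e^{jx_{01}}+O(t),\quad
v=\av{x_2}=x_{02}+O(t),\quad
V=\av{x_2^2}-v^2=\sigma^2t+O(t^2).
\]
The Taylor coefficients of $\zeta^{\pm1}$, $v$, $V$ and of every moment lie in
$\C[e^{\pm jx_{01}},x_{02}]$. We approximate an entry of $\overline{\bmu}$
successively, starting from zero. If the current error is
$t^ic(e^{jx_{01}},x_{02})+O(t^{i+1})$, we add $(V/\sigma^2)^ic(\zeta,v)$ to the
approximation. After $N$ steps we take the real part. This gives a rational
closure, defined for $\zeta\ne0$, with $\overline{\bmu}-\vphi(\bmu)=O(t^N)$. It is
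smooth near every deterministic initial condition, since $|\zeta|=1$ there.
Gronwall's inequality gives $\bmu-\bnu=O(t^{N+1})$.

(ii) Let $\mathcal V$ be the vector field of \eqref{eq:closed}, let $\ell_0$ be
the coordinate that represents $\av{\sin x_1}$, and put
$\ell_i=\mathcal V^i\ell_0$. All the $\ell_i$ lie in the field associated with the
explicit closure. Hence there is a nonzero real polynomial $Q$ with
\begin{equation}\label{eq:rel}
Q(\ell_0,\dots,\ell_r)=0
\end{equation}
on the whole domain of $\vphi$. Along any solution, $\ell_i(\bnu(t))$ is the $i$th
derivative of $\ell_0(\bnu(t))$. Take $i$ from Lemma~\ref{lem:trans}, let $P$ be
the function \eqref{eq:PQ}, and put $N=r+i$. If $N$ derivatives match at $\x_0$,
then \eqref{eq:rel} gives $P(\x_0)=0$.

(iii) We first show that \eqref{eq:rel} can be chosen with rational coefficients.
Take a relation with $r$ minimal, and then with the degree of $Q$ minimal. The
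analytic function $(\partial Q/\partial X_r)(\ell_0,\dots,\ell_r)$ is then not
identically zero. Applying $\mathcal V$ to \eqref{eq:rel} shows that $\ell_{r+1}$
lies in the field generated over $\Q$ by $\ell_0,\dots,\ell_r$ and the
coefficients of $Q$. This field is therefore stable under $\mathcal V$ and
contains every $\ell_i$. It is finitely generated, so the $\ell_i$ are
algebraically dependent over $\Q$.

For each of the countably many nonzero polynomials $Q$ over $\Q$, choose one
nonzero function \eqref{eq:PQ}. Let $Z$ be the union of their zero sets, which has
measure zero. Suppose that a solution with an explicit closure reproduces
$u(\cdot,\x_0)$ on an open interval. Then
$Q(u,\partial_tu,\dots,\partial_t^ru)$ vanishes on that interval for one of these
$Q$. By Lemma~\ref{lem:an} it vanishes for all $t>0$, and by smoothness all its
derivatives vanish at $t=0$. Thus $\x_0\in Z$.
\end{proof}

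\begin{remark}
Both the noise and the nonlinearity are needed for (ii) and (iii). When
$\sigma=0$, the law stays a point mass, and higher moments are polynomials in the
first moments. When $\alpha=0$, the state is a Gaussian vector with its angle
reduced modulo $2\pi$, and its moments are elementary functions of time.
\end{remark}

\begin{remark}
The closures in (i) divide only by powers of $|\av{e^{jx_1}}|^2$. They therefore
also apply to a pendulum released from rest. At such initial conditions, the
separable closure of \cite{source} has the vanishing moment $\av{x_2}$ in its
denominators.
\end{remark}

\section{Conclusion}

For the classes of systems considered here, restricting to deterministic initial
conditions permits much more than matching two derivatives. A closure of finite
order can be exact: for all times in Theorems~\ref{th:scalar} and~\ref{th:torus},
and on bounded sets of times and initial states for the pendulum. These exact
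closures are defined through the transition laws, so they are existence results
and do not provide faster algorithms. For the pendulum, explicit closures attain
every finite number of matched derivatives, but at almost every initial state none
of them is exact.

Several questions remain. We do not know whether one finite order suffices for the
pendulum on the whole half-line $t\ge0$. Theorem~\ref{th:torus} gives no estimate
of the order in terms of the coefficients, and Theorem~\ref{th:order} leaves open
whether the order is bounded when their degree is fixed. Systems with
time-dependent forcing, such as the Van der Pol example of \cite{source}, are not
covered.

\begin{thebibliography}{99}

\bibitem{kuehn}
C.~Kuehn, ``Moment closure---a brief review,'' arXiv:1505.02190, 2015.

\bibitem{hespanha}
J.~P. Hespanha, ``Polynomial stochastic hybrid systems,'' in {\em Hybrid Systems:
Computation and Control}, pp.~322--338, 2005.

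\bibitem{singh}
A.~Singh and J.~P. Hespanha, ``Approximate moment dynamics for chemically reacting
systems,'' {\em IEEE Transactions on Automatic Control}, vol.~56, pp.~414--418,
2011.

\bibitem{source}
K.~R. Ghusinga, M.~Soltani, A.~Lamperski, S.~Dhople, and A.~Singh, ``Approximate
moment dynamics for polynomial and trigonometric stochastic systems,''
arXiv:1703.08841, 2017.

\bibitem{feng}
S.~Feng, J.~An, N.~Zhan, and F.~Xu, ``Exact moment estimation of stochastic
differential dynamics,'' arXiv:2603.02696, 2026.

\bibitem{brigo}
D.~Brigo and G.~Pistone, ``Projecting the Fokker--Planck equation onto a finite
dimensional exponential family,'' arXiv:0901.1308, 2009.

\bibitem{robust}
M.~Naghnaeian and D.~Del Vecchio, ``Robust moment closure method for the chemical
master equation,'' arXiv:1707.00178, 2017.

\bibitem{bal}
G.~Bal, S.~Ma, S.~Zhang, and Z.~Zhang, ``Convergence analysis of a recursive
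polynomial chaos moment closure for stochastic differential equations on the
torus,'' arXiv:2612.30245, 2026.

\bibitem{km}
S.~Karlin and J.~McGregor, ``Coincidence probabilities,'' {\em Pacific Journal of
Mathematics}, vol.~9, pp.~1141--1164, 1959.

\bibitem{romanov}
A.~V. Romanov, ``Finite-dimensional limiting dynamics for dissipative parabolic
equations,'' {\em Sbornik: Mathematics}, vol.~191, pp.~415--429, 2000.

\bibitem{korovkin}
P.~P. Korovkin, {\em Linear Operators and Approximation Theory}. Hindustan
Publishing, 1960.

\bibitem{gk}
I.~C. Gohberg and M.~G. Krein, {\em Introduction to the Theory of Linear
Nonselfadjoint Operators}. American Mathematical Society, 1969.

\bibitem{mx}
Y.~Morimoto and C.-J. Xu, ``Analytic smoothing effect for the nonlinear Landau
equation of Maxwellian molecules,'' {\em Kinetic and Related Models}, vol.~13,
pp.~951--978, 2020.

\bibitem{indritz}
J.~Indritz, ``An inequality for Hermite polynomials,'' {\em Proceedings of the
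American Mathematical Society}, vol.~12, pp.~981--983, 1961.

\bibitem{lax}
P.~D. Lax, ``Asymptotic solutions of oscillatory initial value problems,'' {\em
Duke Mathematical Journal}, vol.~24, pp.~627--646, 1957.

\bibitem{maillet}
E.~Maillet, ``Sur les s\'eries divergentes et les \'equations
diff\'erentielles,'' {\em Annales Scientifiques de l'\'Ecole Normale
Sup\'erieure}, vol.~20, pp.~487--518, 1903.

\end{thebibliography}
\end{document}
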